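# Black-Box Correction That Harms Few Inputs: A Cascade of Phase Transitions and Minimax Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

A correction to a pretrained predictor $f_0$ can lower its mean squared error and still worsen its prediction at most inputs. We determine how many labels are needed to exclude this. The corrected predictor must have $L_2$ error at most $\varepsilon$ when the residual $f^*-f_0$ is $\beta$-Hölder. It may be worse than $f_0$ on at most an $\alpha$ fraction of inputs, even when the residual has only smoothness $\beta_0<\beta$. Under uniform random design we find the minimax label complexity up to constants, logarithms included, for every $\alpha\in[0,1/2]$. Its exponent passes through a cascade of phase transitions indexed by the even integers, and their number grows without bound as $\beta_0\uparrow\beta$. An optimal estimator certifies its correction with a test whose moment order changes with the resolution. The same formula gives the optimal width of adaptive confidence bands that may miss a small fraction $\alpha$ of the domain. In particular, whatever $d$ and $\beta_0<\beta$ are, no rate-optimal procedure can keep the harmed or missed fraction below $n^{-1/8}$.

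## 1 Introduction

Users of a foundation model often receive only its predictions and correct them with a small labeled sample. Zhou (2026) models this as regression with a fixed predictor $f_0$ and a $\beta$-Hölder residual of norm at most $\delta$. The minimax risk in that model is $\min\{\delta^2,n^{-2\beta/(2\beta+d)}\}$, and a holdout comparison guards against negative transfer. The comparison concerns average error. It says nothing about how many users get a worse prediction after the update.

We study *individual safety*: the correction may harm at most a fraction $\alpha$ of inputs. If the smoothness of the residual is known, thresholding achieves this at a logarithmic cost. The error of a black box has no known smoothness, however, and a safety guarantee matters most when the working model is wrong. We therefore require accuracy at a working smoothness $\beta$ and safety down to a floor $\beta_0<\beta$.

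We give a finite-sample characterization of this problem. First, we prove a minimax lower bound with one term for each even integer $k$. That term comes from hiding the harmed inputs in a smooth background that matches their first $k-1$ moments. Second, we construct a *Certified Residual Estimator* that attains the bound up to constants. Third, we derive the same law for adaptive confidence bands. Finally, we locate the exact polynomial harm level at which safety starts to cost a power of $1/\varepsilon$. Average safety, by comparison, costs only a parametric term and needs no smoothness.

## 2 Related Work

**Black-box correction and individual harm.** Zhou (2026), Li and Zhang (2026), and Kwon and Ham (2026) bound the integrated risk of a corrected black box. Harm to individual inputs is studied empirically as backward compatibility or negative flips (Bansal et al., 2019; Yan et al., 2021). Kallus (2022) bounds the fraction of people harmed by a treatment.

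**Adaptive confidence sets.** The two ends of our range of $\alpha$ correspond to known phenomena. Honest intervals and bands cannot adapt to smoothness (Low, 1997). Honest $L_2$ balls adapt when $\beta\le2\beta_0$ (Robins and van der Vaart, 2006; Bull and Nickl, 2013), and Carpentier (2013) treats $L_p$ balls.

The closest work is Cai, Low and Ma (2014). Following the idea of average coverage (Wahba, 1983), they construct bands that miss a set of vanishing measure and adapt over a maximal range of smoothness. Lee and Barber (2021) obtain related distribution-free results at a fixed coverage level. To our knowledge, the sharp dependence on the missed fraction was unknown, and the cascade is new.

**Testing and norm estimation.** Testing before reporting a narrow confidence set is an idea of Hoffmann and Nickl (2011) and Bull and Nickl (2013). Unbiased estimation of even norms and moment-matching priors appear in Lepski, Nemirovski and Spokoiny (1999). Related tools are used for tolerant testing (Ingster, 2001; Kania et al., 2025). The logarithm in our sparse regime is that of sparse signal detection (Baraud, 2002).

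**Summary.** We use these tools to find which moment order is needed at each resolution, and to show that no procedure does better.

## 3 Problem Setup

We observe $n$ i.i.d. pairs $(X_i,Y_i)$, where $X_i$ is uniform on $[0,1]^d$ and $Y_i=f^*(X_i)+\xi_i$. The predictor $f_0$ is fixed and arbitrary. Write
$$r=f^*-f_0,\qquad Z_i=Y_i-f_0(X_i),\qquad \hat f=f_0+\hat r .$$
We use $|A|$ for Lebesgue measure and $\|\cdot\|_k$ for the $L_k$ norm. The harmed fraction is
$$\operatorname{Harm}(\hat f)=\big|\{x:\ |\hat f(x)-f^*(x)|>|f_0(x)-f^*(x)|\}\big| .$$

**Definition 3.1 (Hölder class).** Let $s=\lceil\beta\rceil-1$. The class $\mathcal H(\beta,L)$ contains the functions whose derivatives of order at most $s$ are bounded by $L$, and whose derivatives of order $s$ are $(\beta-s)$-Hölder with constant $L$.

Fix $0<\beta_0<\beta$ and radii such that $\mathcal H:=\mathcal H(\beta,L)\subset\mathcal H_0:=\mathcal H(\beta_0,L_0)$. Fix a failure probability $\eta\in(0,1/20]$, and put
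$$p=d/\beta,\qquad p_0=d/\beta_0>p .$$
Constants depend only on $(d,\beta,\beta_0,L,L_0,\eta)$.

**Definition 3.2 (Safety and accuracy).** An estimator is:

- *$\alpha$-safe* if $\mathbb P(\operatorname{Harm}(\hat f)>\alpha)\le\eta$ for every $r\in\mathcal H_0$;
- *$\varepsilon$-accurate* if $\mathbb P(\|\hat f-f^*\|_2>\varepsilon)\le\eta$ for every $r\in\mathcal H$.

The label complexity $n^*(\varepsilon,\alpha)$ is the least $n$ at which one estimator has both properties.

## 4 Method

The estimator fits a coarse correction and tests whether the finer components of the residual are small on most of the domain. If they are, it applies the correction where the correction is large.

### 4.1 The Certified Residual Estimator

A *level* is a number $D\in\{1,2^d,4^d,\dots\}$. Divide the domain into $D$ equal cubes. Let $\Pi_D$ be the orthogonal projection onto piecewise polynomials of degree at most $\lceil\beta\rceil-1$, and let $K_D$ be its kernel. Define
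$$\hat\Pi_D(x)=\frac1n\sum_{i=1}^nZ_iK_D(x,X_i),\qquad \Delta_D=(\Pi_D-\Pi_{D/2^d})r,\qquad \hat\Delta_D=\hat\Pi_D-\hat\Pi_{D/2^d}.$$
For even $k$, compute copies $\hat\Delta_D^{(1)},\dots,\hat\Delta_D^{(k)}$ on disjoint folds of size $\lfloor n/k\rfloor$. Then
$$T_{D,k}=\int\prod_{j=1}^k\hat\Delta_D^{(j)}(x)\,dx$$
is unbiased for $\|\Delta_D\|_k^k$. This requires no knowledge of the noise law.

> **Algorithm 1: Certified Residual Estimator**
>
> **Input:** Data, $f_0$, levels $D_-\le D_+$, even orders $k_D$, thresholds $b_D$, a half-width $h\asymp\varepsilon$, and a constant $\kappa$. Appendix C specifies these.
>
> **1. Coarse fit.** Set $\hat g=\hat\Pi_{D_-}$.
>
> **2. Certification.** A level $D\in(D_-,D_+]$ passes if
> $$\|\hat\Delta_D\|_\infty\le\tfrac14\kappa b_DD^{1/k_D}\quad\text{and}\quad T_{D,k_D}\le\tfrac12b_D^{k_D}.$$
>
> **3. Selective correction.** If every level passes, set $\hat r=\hat g\,\mathbf 1\{|\hat g|\ge2h\}$. Otherwise set $\hat r=0$.
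>
> **Output:** $\hat f=f_0+\hat r$.

Step 3 rests on a pointwise fact. For $\hat r=\hat g\,\mathbf 1\{|\hat g|\ge2h\}$,
$$|\hat g(x)-r(x)|\le h\quad\Longrightarrow\quad|\hat r(x)-r(x)|\le\min\{|r(x)|,3h\}. \tag{1}$$

### 4.2 Why Several Moment Orders Rather Than One Norm?

By Markov's inequality, $\|\Delta_D\|_k\le\varepsilon\alpha^{1/k}$ implies that $|\Delta_D|\le\varepsilon$ outside a set of measure $\alpha$. A residual in $\mathcal H$ can have $|\Delta_D|\asymp D^{-1/p}$ on most of the domain. It therefore meets this bound only if $D^{-1/p}\lesssim\varepsilon\alpha^{1/k}$, which forces a large $k$ at coarse levels. Verifying the bound costs about $k\varepsilon^{-2}D(\alpha^2D)^{-1/k}$ labels, which favors a small $k$ at fine levels. The algorithm uses approximately the smallest admissible order at each level.

## 5 Theoretical Analysis

Theorem 5.3 gives the lower bound and Theorem 5.4 matches it. Theorem 5.5 treats confidence bands, and Section 5.5 describes the phases.

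### 5.1 Assumptions and Definitions

**Assumption 5.1 (Noise).** $\mathbb E[e^{u\xi}\mid X]\le e^{u^2/2}$ for all real $u$. The conditional law is otherwise unknown, and guarantees must hold for every such law.

This includes $\mathcal N(0,1)$ noise and binary responses $Z\in\{-1,1\}$.

**Definition 5.2 (Complexity function).** Let $D_2=\varepsilon^{-p_0}$. For even $k\ge4$, let
$$D_k=\min\Big\{\varepsilon^{-p_0},\ \big(\varepsilon\,\alpha^{1/(k-2)}\big)^{-p}\Big\}.$$
In the *dense regime* $\alpha\ge\varepsilon^{p_0/2}$, set
$$\Lambda(\varepsilon,\alpha)=\varepsilon^{-2}\Big[\varepsilon^{-p}\log\frac1\alpha+\sup_{k=2,4,6,\dots}\alpha^{-2/k}D_k^{1-1/k}\Big].$$
In the *sparse regime* $0\le\alpha<\varepsilon^{p_0/2}$, set
$$\Lambda(\varepsilon,\alpha)=\varepsilon^{-2-p_0}\Big[1+\log\min\big\{\varepsilon^{p_0}/\alpha^2,\ \varepsilon^{-p_0}\big\}\Big].$$

Throughout, $\varepsilon\le\varepsilon_0$ for a small constant $\varepsilon_0$, and $\alpha\in[0,1/2]$.

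### 5.2 Minimax Lower Bounds

**Theorem 5.3 (Lower bound).** Every $\alpha$-safe, $\varepsilon$-accurate estimator uses $n\ge c\,\Lambda(\varepsilon,\alpha)$ labels. This holds even if the responses are known to be binary. If $\beta_0>d/4$, it also holds when the noise is known to be $\mathcal N(0,1)$.

*The proof is in Appendix B.*

The hard residuals satisfy $\|r\|_\infty\le C\varepsilon$, so knowing that the black-box error is at most $\delta$ does not help once $\delta\ge C\varepsilon$. The harm in the proof is also substantial: $f_0$ is exact at the harmed inputs, and $\hat f$ errs there by more than $\varepsilon$.

### 5.3 Upper Bounds and Adaptivity

**Theorem 5.4 (Upper bound).** If $n\ge C\Lambda(\varepsilon,\alpha)$, Algorithm 1 is $\alpha$-safe and $\varepsilon$-accurate. Hence
$$n^*(\varepsilon,\alpha)\asymp\Lambda(\varepsilon,\alpha)\qquad\text{uniformly over }\varepsilon\le\varepsilon_0,\ 0\le\alpha\le1/2 .$$

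*The proof is in Appendix C.*

**Remark (average safety and unknown $\delta$).** A standard holdout step can follow any estimator. On $n$ fresh labels, the statistic $\frac2n\sum_iZ_i\hat r(X_i)-\|\hat r\|_2^2$ is unbiased for $\|r\|_2^2-\|\hat r-r\|_2^2$. By Chebyshev's inequality, its error is at most $z\|\hat r\|_2$ with probability at least $1-\eta$, where $z=2\sqrt{(1+L_0^2)/(\eta n)}$.

Keep $\hat r$ only if the statistic is at least $z\|\hat r\|_2$. Since $\|\hat r\|_2\le\|r\|_2+\|\hat r-r\|_2$, the final error on that event is at most
$$\min\{\|r\|_2,\ \|\hat r-r\|_2+2z\}.$$
This uses no smoothness and cannot increase the harmed fraction. After Algorithm 1, it gives error at most $\min\{\delta,C\varepsilon\}$ with probability at least $1-2\eta$ whenever $r\in\mathcal H$ and $\|r\|_2\le\delta$.

### 5.4 Guarantee for Adaptive Confidence Bands

A *band* is a pair of random functions $(\hat g,\hat h)$ with $0\le\hat h\le\infty$. Call it *$\alpha$-honest* if $\mathbb P(|\{|\hat g-r|>\hat h\}|>\alpha)\le\eta$ for every $r\in\mathcal H_0$. Say it has *width $\varepsilon$* if $\mathbb P(\int\hat h>\varepsilon)\le\eta$ for every $r\in\mathcal H$.

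**Theorem 5.5 (Bands).** For $0\le\alpha\le1/100$, the least sample size at which an $\alpha$-honest band of width $\varepsilon$ exists is of order $\Lambda(\varepsilon,\alpha)$.

*This is proved together with Theorems 5.3 and 5.4.* Taking $f_0=0$ makes it a statement about ordinary nonparametric regression.

### 5.5 The Price of Safety: The Cascade

At fixed $\alpha>0$, the optimal squared error is of order $n^{-2\beta/(2\beta+d)}+n^{-4\beta_0/(4\beta_0+d)}$. At $\alpha=0$, it is of order $(\log n/n)^{2\beta_0/(2\beta_0+d)}$. The next result describes the range between them.

**Corollary 5.6 (Phase diagram).** Let $\alpha=\varepsilon^a$ with $a>0$. Up to a logarithmic factor, $n^*$ is $\varepsilon^{-2-e(a)}$. Here $e(a)=p_0$ for $a\ge p_0/2$. For smaller $a$,
$$e(a)=\max\Big\{p,\ \sup_{k\text{ even}}e_k(a)\Big\},\qquad e_k(a)=\Big(1-\frac1k\Big)\min\Big\{p_0,\ p+\frac{pa}{k-2}\Big\}+\frac{2a}k ,$$
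where the minimum is $p_0$ when $k=2$. Moreover:

1. $e(a)=p$ if and only if
$$a\le a_c:=\min_{k\text{ even}}\max\Big\{\frac{kp-(k-1)p_0}2,\ \frac{p(k-2)}{2(k-2)+p(k-1)}\Big\}.$$
2. $a_c>0$ if and only if $\beta<2\beta_0$. Always $a_c<d/(2\beta+d)$, and $a_c$ tends to this bound as $\beta_0\uparrow\beta$.
3. The function $e$ has a kink at every multiple of $2(\beta-\beta_0)/\beta_0$ in $(a_c,p_0/2)$. The number of phases therefore tends to infinity as $\beta_0\uparrow\beta$.

For example, $d=4$, $\beta=1$ and $\beta_0=4/5$ give nine phases. The exponent is linear between the following points and constant after the last.

| $a$ | 0 | 1/2 | 5/8 | 1 | 4/3 | 3/2 | 31/16 | 2 | 5/2 |
|---|---|---|---|---|---|---|---|---|---|
| $e(a)$ | 4 | 4 | 65/16 | 9/2 | 83/18 | 19/4 | 311/64 | 49/10 | 5 |

**Corollary 5.7 (Harm at the minimax rate).** Suppose an estimator is $\varepsilon_n$-accurate with $\varepsilon_n=n^{-\beta/(2\beta+d)+o(1)}$. For all large $n$:

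1. It is not $\alpha$-safe for $\alpha=n^{-\beta d/(2\beta+d)^2}$. In particular, it is not $n^{-1/8}$-safe. No band of width $\varepsilon_n$ is honest at these levels.
2. If $\beta>2\beta_0$, the estimator is not even $1/2$-safe.

*Both corollaries are proved in Appendix D.*

For $d/4<\beta_0<\beta/2$, part 2 applies under Gaussian noise. It thus covers every estimator that meets the risk bound of Zhou (2026).

### 5.6 Proof Intuition: Hiding Exact Predictions

Let the residual be a constant of order $\varepsilon$, so that the learner must correct almost everywhere. Now set it to zero on a random fraction $q\asymp\alpha$ of $D$ small cubes, and compensate elsewhere to preserve its mean. The correction harms those cubes.

A second-moment test may reveal that such cubes exist. However, a smooth residual can itself oscillate with relative amplitude $\rho\asymp D^{-1/p}/\varepsilon$. If $q\lesssim\rho^{k-2}$, these oscillations can reproduce the first $k-1$ moments of the harmful residual. The largest scale at which this works within $\mathcal H_0$ is $D_k$. Detecting the $k$th moment there takes $\varepsilon^{-2}\alpha^{-2/k}D_k^{1-1/k}$ labels.

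## 6 Discussion

**Design assumptions.** The upper bound extends to a known design density $\pi$ bounded above and below: replace $Z_i$ by $Z_i/\pi(X_i)$ and $\alpha$ by $\alpha/\|\pi\|_\infty$. We do not treat an unknown density, which Zhou (2026) allows.

**Repeated labels.** The lower bound depends on passive sampling. If an input can be labeled repeatedly, one can audit $\hat g$ at $O(1/\alpha)$ random inputs with $O(\varepsilon^{-2}\log(1/\alpha))$ labels each. Such an audit needs no smoothness floor.

**Limitations.** Our constants are not uniform as $\beta_0\uparrow\beta$, and we do not claim sharp adaptation to a continuum of working smoothness levels. For known Gaussian noise and $\beta_0\le d/4$, the residual sum of squares carries extra information, and we prove only the upper bound.

## 7 Conclusion

Correcting a black box to accuracy $\varepsilon$ while harming at most an $\alpha$ fraction of inputs takes on the order of $\Lambda(\varepsilon,\alpha)$ labels. A holdout comparison secures average safety at parametric cost. Individual safety requires higher moments of the residual, and the changes in the required order produce the cascade.

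## Appendix A: Notation and Basic Preliminaries

In the dense regime, put
$$U=(p_0-p)\log\frac1\varepsilon,\qquad \tau=p\log\frac1\alpha,\qquad G=2\log\frac1\alpha-p\log\frac1\varepsilon,\qquad F_k(u)=\frac{(k-1)u+G}k .$$
If $D=\varepsilon^{-p}e^u$, then
$$\alpha^{-2/k}D^{1-1/k}=\varepsilon^{-p}e^{F_k(u)}. \tag{2}$$
The scale $D_k$ corresponds to $u_k=\min\{U,\tau/(k-2)\}$, with $u_2=U$. Let $m$ be the smallest positive even integer with $\tau/m\le U$. Then
$$u_m=U,\qquad u_{m+2}=\tau/m,\qquad m\le m_0:=2+\frac{pp_0}{2(p_0-p)}. \tag{3}$$

**Lemma A.1.**

(a) In the dense regime, restricting the supremum in $\Lambda$ to $k\le m_0+2$ changes $\Lambda$ by at most a constant factor.

(b) For each $C\ge1$ there is $C'$ such that $\Lambda(\varepsilon/C,\alpha)\le C'\Lambda(\varepsilon,\alpha)$.

*Proof.* (a) For $k\ge m+2$, the quantity $kF_k(u_k)=\tau+\tau/(k-2)+G$ decreases in $k$. Hence $F_k(u_k)\le\max\{0,F_{m+2}(u_{m+2})\}$. Now apply (2).

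(b) Within either regime this is immediate from the formula. In the remaining case, $(\varepsilon,\alpha)$ is sparse and $(\varepsilon/C,\alpha)$ is dense. In the dense regime every term of the supremum is at most $D_2$, and $\varepsilon^{-p}\log(1/\alpha)\lesssim\varepsilon^{-p_0}$. So $\Lambda(\varepsilon/C,\alpha)\lesssim\varepsilon^{-2-p_0}\le\Lambda(\varepsilon,\alpha)$. ∎

## Appendix B: Proof of the Lower Bounds

### Step 0: Reduction

Put $t=1200\varepsilon$. We use only $\alpha$-safety and the following weak form of accuracy:
$$\mathbb P\big(|\{|\hat r-r|>t/4\}|\le0.02\big)\ge0.9\qquad(r\in\mathcal H). \tag{4}$$
An $\varepsilon$-accurate estimator satisfies (4) by Markov's inequality.

Given an $\alpha$-honest band of width $\varepsilon$ with $\alpha\le0.01$, set $\hat r=\hat g\,\mathbf 1\{|\hat g|\ge2\hat h\}$. By (1), this estimator is $\alpha$-safe. It also satisfies (4), because $\int\hat h\le\varepsilon$ implies $|\{\hat h>100\varepsilon\}|\le0.01$. One argument therefore covers Theorems 5.3 and 5.5.

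Suppose such an estimator exists with $n\le c_*\Lambda$. Since labels can be discarded, assume $n=\lfloor c_*\Lambda\rfloor$. We show that $n\ge c\Lambda$ with $c$ independent of $c_*$, which is a contradiction when $c_*<c$. The constant $\varepsilon_0$ is chosen last.

Since $\Lambda\ge\varepsilon^{-2-p_0/2}$, we may assume $n\ge200$. In the Gaussian case $p_0<4$, so we may also assume that $n\varepsilon^{p_0}$ exceeds any given constant.

Give the learner a Poisson$(2n)$ number of observations. Run the estimator on $n$ of them, and output zero if there are fewer. This preserves safety, and (4) holds with $0.89$ in place of $0.9$.

### Step 1: A family of residuals

Divide the domain into $D\le\varepsilon^{-p_0}$ equal cubes, where $D$ is any $d$th power. Fix a smooth $\psi$, compactly supported in $(0,1)^d$, with $0\le\psi\le1$ and $|\{\psi=1\}|\ge0.98$. Let $\psi_Q$ be its copy on the cube $Q$, and call $\{\psi_Q=1\}$ the *core* of $Q$. Define
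$$r_\theta=t\Big(1+\sum_Q\theta_Q\psi_Q\Big),\qquad\theta_Q\in[-1,9].$$
When $\theta_Q=-1$, the residual vanishes on the core of $Q$. By scaling, for small $\varepsilon$,
$$r_\theta\in\mathcal H\ \text{ if }\ \varepsilon\|\theta\|_\infty D^{1/p}\le c,\qquad r_\theta\in\mathcal H_0\ \text{ if }\ \varepsilon D^{1/p_0}\le c. \tag{5}$$

Put $\lambda=n\varepsilon^2/D$. The data in different cubes are independent. For scalar $\theta$, let $P_\theta$ be the law of the data in one cube, and let $P_\mu=\int P_\theta\,d\mu(\theta)$. The Poisson generating formula gives
$$\int\frac{dP_\theta\,dP_{\theta'}}{dP_{\theta_0}}=\exp\Big\{\frac{2n}D\int\omega\Big\}.$$
Here, with $v=t^2\psi^2(\theta-\theta_0)(\theta'-\theta_0)$, we have $\omega=v/\{1-t^2(1+\theta_0\psi)^2\}$ for binary responses and $\omega=e^v-1$ for Gaussian noise.

This has two consequences, for a constant $C_0$. First, by convexity, every $\mu$ on $[-1,9]$ satisfies
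$$\chi^2(P_\mu\|P_{-1})\le e^{C_0\lambda}-1. \tag{6}$$

Second, at $\theta_0=0$ the integral equals $\Phi(\theta\theta')$, where $\Phi(z)=\sum_lg_lz^l$ has nonnegative coefficients. Moreover $\Phi(z)\le e^{C_0\lambda z}$ for $0\le z\le81\max\{1,1/\lambda\}$. For Gaussian noise this uses $t^2z\le1$, which holds because $\varepsilon$ is small and $n/D$ is large. Evaluating at $z=81/\lambda$ and at $z=81$ gives
$$\sum_{l\ge k}g_l81^l\le C\lambda^k\quad\text{if }\lambda\le1,\qquad\quad\sum_lg_l81^l\le e^{C\lambda}\quad\text{always}. \tag{7}$$

### Step 2: The learner cannot avoid hidden zeros

An estimator may leave suspicious inputs uncorrected, so a testing bound alone does not suffice. Let
$$\mathcal E=\big\{|\{\hat r\ge t/4\}|\ge0.96\big\},\qquad\bar\alpha=\max\{\alpha,500/D\}.$$

**Lemma B.1.** Draw the $\theta_Q$ independently from $\mu$, where $\mu(\{-1\})\ge q$ and $r_\theta\in\mathcal H_0$ almost surely. Suppose $\Gamma>1$ satisfies
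$$(e^{C_0\lambda}-1)\frac{\Gamma}{(\Gamma-1)^2}\le10^{-3},\qquad q\ge1.5\,\Gamma\bar\alpha .$$
If $\mathbb P(\mathcal E)\ge0.7$ under this prior, the estimator is not $\alpha$-safe.

*Proof.* Let $R_Q$ be $dP_\mu/dP_{-1}$ evaluated at the data in $Q$. Given the data and the estimator's randomness, the $\theta_Q$ are independent, and $\theta_Q=-1$ has probability at least $q/R_Q$. By (6),
$$\mathbb P(R_Q>\Gamma)=\mathbb E_{-1}[R_Q\mathbf 1\{R_Q>\Gamma\}]\le\frac\Gamma{(\Gamma-1)^2}\,\mathbb E_{-1}(R_Q-1)^2\le10^{-3}.$$
So, with probability at least $0.65$, the event $\mathcal E$ holds and at most $2\%$ of the cubes have $R_Q>\Gamma$. Condition on such data.

Let $v_Q\le1/D$ be the measure of the part of the core of $Q$ where $\hat r\ge t/4$. The sum of $v_Q$ over cubes with $R_Q\le\Gamma$ is at least $0.92$. The harmed fraction is at least $W=\sum_Qv_Q\mathbf 1\{\theta_Q=-1\}$.

The conditional mean $\bar W$ of $W$ is at least $0.92q/\Gamma\ge1.38\bar\alpha$, and its conditional variance is at most $\bar W/D$. Hence
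$$\mathbb P(W\le\alpha\mid\text{data})\le\mathbb P(W\le\tfrac34\bar W\mid\text{data})\le\frac{16}{D\bar W}<0.1 .$$
The prior average of $\mathbb P(\operatorname{Harm}>\alpha)$ therefore exceeds $1/2$. ∎

The first condition of the lemma holds with $\Gamma=1.2$ when $\lambda$ is below a small constant. It always holds with $\Gamma=4000e^{C_0\lambda}$.

### Step 3: Moment-matching priors

For $k=2$ and $q\le0.9$, let $\mu_0=\delta_0$ and $\mu_1=q\delta_{-1}+(1-q)\delta_{q/(1-q)}$.

For even $k$ with $4\le k\le m_0+2$ and $0<\rho\le1/2$, let $\mu_0$ be uniform on $k-1$ equally spaced points $z_i$ running from $-\rho$ to $\rho$. One of these points is zero. Let $\ell_i$ be their Lagrange polynomials, and put
$$c_i=\ell_i(1)+\ell_i(-1),\qquad\nu=\delta_1+\delta_{-1}-\sum_ic_i\delta_{z_i},\qquad\mu_1=\mu_0+q\nu .$$
The signed measure $\nu$ annihilates polynomials of degree at most $k-2$. It is symmetric, so it annihilates odd powers too. Since $|c_i|\le C\rho^{-(k-2)}$, the measure $\mu_1$ is a probability measure when $q\le c\rho^{k-2}$. The same bound gives $|\int\theta^l\,d\nu|\le C$ for $l\ge k$.

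In both constructions:

- $\mu_0(\{0\})\ge1/k$ and $\mu_1(\{-1\})=q$;
- the moments of $\mu_0$ and $\mu_1$ agree below order $k$;
- their $l$th moments differ by at most $Cq9^l$.

Since $dP_{\mu_0}/dP_0\ge1/k$,
$$\chi^2(P_{\mu_1}\|P_{\mu_0})\le k\sum_lg_l\Big(\int\theta^l\,d(\mu_1-\mu_0)\Big)^2\le Cq^2\sum_{l\ge k}g_l81^l. \tag{8}$$

Under $\mu_0$ we have $r_\theta\ge t/2$ everywhere. If these residuals lie in $\mathcal H$, then (4) gives $\mathbb P(\mathcal E)\ge0.89$. If in addition $D$ times the right side of (8) is below a small constant, the two product laws are within $0.1$ in total variation. In that case
$$\mathbb P(\mathcal E)\ge0.79\quad\text{under }\mu_1 . \tag{9}$$

### Step 4: Choosing the scale

**Case 1: the logarithmic term in the dense regime.** Take $D\asymp\varepsilon^{-p}$ small enough that every $r_\theta$ lies in $\mathcal H$.

First let the $\theta_Q$ be uniform on $\{0,-1\}$. At each core point, an error above $t/4$ has probability at least $\frac12\{1-\mathrm{TV}(P_0,P_{-1})\}$. By (4), the expected measure of the set of such errors is at most $0.13$. Thus $\mathrm{TV}(P_0,P_{-1})\ge0.7$, and (6) gives $\lambda\ge c$.

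Next take $\mu=(1-q)\delta_0+q\delta_{-1}$ with $q=10^{-3}$. With probability at least $0.95$, we have $r_\theta=t$ on at least $98\%$ of the domain. So (4) gives $\mathbb P(\mathcal E)\ge0.84$. Lemma B.1 then forces $10^{-3}<6000e^{C_0\lambda}\bar\alpha$.

Together these give $\lambda\gtrsim\log(1/\bar\alpha)$. In the dense regime $\log(1/\bar\alpha)\gtrsim\log(1/\alpha)$. Hence $n\gtrsim\varepsilon^{-2-p}\log(1/\alpha)$.

**Case 2: the $k$th term in the dense regime.** By Lemma A.1 we may assume $k\le m_0+2$. Two further reductions apply.

- If $\alpha^2D_k<1$, the term equals $\alpha^{-2}(\alpha^2D_k)^{1-1/k}<\alpha^{-2}$. This is at most the term for $k=2$.
- If $k\ge4$ and $\alpha$ exceeds a fixed positive constant, the term is $O(\varepsilon^{-p})$. Case 1 covers it.

So assume $\alpha^2D_k\ge1$, and assume that $\alpha$ is small when $k\ge4$. Use the priors of Step 3 with $q=1.8\alpha$ and, for $k\ge4$, with $\rho=C\alpha^{1/(k-2)}\le1/2$. Take $D$ of order a small constant times $D_k$.

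By (5), the residuals lie in $\mathcal H$ under $\mu_0$ and in $\mathcal H_0$ under $\mu_1$. Also $\alpha D\gtrsim\sqrt{D_k}\ge\varepsilon^{-p/2}$, so $\bar\alpha=\alpha$.

Suppose $\lambda\le c'(\alpha^2D_k)^{-1/k}$ for a small constant $c'$. Then both $\lambda$ and $Dq^2\lambda^k$ are small. Equations (7)–(9) and Lemma B.1 with $\Gamma=1.2$ contradict safety. Therefore
$$n=\lambda D\varepsilon^{-2}\gtrsim\varepsilon^{-2}\alpha^{-2/k}D_k^{1-1/k}.$$

**Case 3: the sparse regime.** The estimator is also $\varepsilon^{p_0/2}$-safe, so Case 2 with $k=2$ gives $n\gtrsim\varepsilon^{-2-p_0}$.

Now take $D\asymp\varepsilon^{-p_0}$ as allowed by (5). Use the priors for $k=2$ with $q=6000e^{C_0\lambda}\bar\alpha$. Suppose $D\bar\alpha^2e^{C\lambda}$ is below a small constant, for a sufficiently large $C$. Then $q\le0.9$, and (7)–(9) together with Lemma B.1 contradict safety. Hence
$$C\lambda\ge\log\frac1{D\bar\alpha^2}-C',\qquad\text{where}\quad\frac1{D\bar\alpha^2}\asymp\min\{\varepsilon^{p_0}/\alpha^2,\ \varepsilon^{-p_0}\}.$$
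Combining the two bounds gives $n\gtrsim\Lambda$. ∎

## Appendix C: Proof of the Upper Bounds

We first obtain accuracy and band width $C\varepsilon$ from $n\ge C_*\Lambda(\varepsilon,\alpha)$ labels. Running the construction at $\varepsilon/C$ and applying Lemma A.1(b) then gives the stated theorems.

### Step 1: Projection bounds

The kernel $K_D$ is bounded by $CD$ and vanishes unless its arguments share a cube. Thus $\Pi_D$ is bounded on $L_\infty$, uniformly in $D$. Taylor's theorem gives
$$\|r-\Pi_Dr\|_\infty\le CD^{-1/p}\ \ (r\in\mathcal H),\qquad\|r-\Pi_Dr\|_\infty\le CD^{-1/p_0}\ \ (r\in\mathcal H_0). \tag{10}$$

Each cube $Q$ carries a bounded number of orthonormal basis functions $\phi$, with $|\phi|\le C\sqrt D$. They satisfy $\mathbb E|\sqrt DZ\phi(X)|^l\le l!\,(CD)^l/D$ for $l\ge2$. Bernstein's inequality therefore gives
$$\mathbb P\Big(\sup_Q|\hat\Pi_D-\Pi_Dr|>u\Big)\le C\exp\Big\{-c\frac nD\min(u^2,u)\Big\}. \tag{11}$$
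Summing the coefficient variances also gives $\mathbb E\|\hat\Pi_D-\Pi_Dr\|_2^2\le CD/n$.

### Step 2: The test at one level

Define $\kappa$ by $2^{d+2}\kappa^2=\eta/4$.

**Lemma C.1.** Run the test at level $D>1$ with even order $k$ and threshold $b$. Put $y=kD^{1-1/k}/(nb^2)$. Suppose $b\log D\le1$ and $y$ is below a small constant. For $r\in\mathcal H_0$:

1. If $\|\Delta_D\|_k\ge b$, the level passes with probability at most $\eta/4+C(y+1/D)$.
2. If $\|\Delta_D\|_\infty\le\kappa b/8$, the level fails with probability at most $C(y+1/D)$.

The constants do not depend on $k$.

*Proof.* Drop the subscript $D$. Put $B=\kappa bD^{1/k}$ and $M=\|\Delta\|_k^k$. Since $kD^{1/k}\ge\log D$,
$$\frac{nB^2}D=\frac{\kappa^2kD^{1/k}}y\ge\frac{\kappa^2\log D}y,\qquad\frac{nB}D=\frac{\kappa k}{yb}\ge\frac{\kappa\log D}y .$$
By (11) and a union bound, $\|\hat\Delta-\Delta\|_\infty\le B/8$ except with probability $C/D$.

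The hypotheses imply $n\ge k$, so each fold has size $n_k\ge n/(2k)$. For one fold,
$$\mathbb E[\hat\Delta^{(1)}(x)\hat\Delta^{(1)}(x')]=(1-1/n_k)\Delta(x)\Delta(x')+V(x,x').$$
Here $V$ vanishes unless $x$ and $x'$ share a cube of level $D/2^d$, and $|V|\le CD/n_k\le Cyb^2D^{1/k}$.

Raise this identity to the power $k$ and integrate to obtain $\mathbb ET^2$. Pairs in different cubes contribute at most $M^2$, because $k$ is even. For the other pairs, use $(u+v)^k\le2^k(u^k+v^k)$. This gives
$$\operatorname{Var}T\le2^d\Big[\frac{(2\|\Delta\|_\infty)^kM}D+(Cy)^kb^{2k}\Big]. \tag{12}$$

*Part 1.* If $\|\Delta\|_\infty>B/2$, the sup-norm check fails except with probability $C/D$. Otherwise (12) and $M\ge b^k$ give $\operatorname{Var}T\le2^d(\kappa^2+Cy)M^2$. Passing requires $T\le M/2$, so Chebyshev's inequality gives the claim.

*Part 2.* The sup-norm check passes except with probability $C/D$. Also $M\le b^k/4$, and (12) gives $\operatorname{Var}T\le Cb^{2k}(1/D+y)$. Apply Chebyshev's inequality again. ∎

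### Step 3: The schedule of orders

Let $D_+$ be the largest level at most $\varepsilon^{-p_0}$.

**Lemma C.2.** There is a level $D_-\in[\varepsilon^{-p},D_+]$ such that
$$D_-\big[1+\log\min\{1/\alpha,D_-\}\big]\le C\varepsilon^2\Lambda. \tag{13}$$
Moreover, the levels $D\in(D_-,D_+]$ can be given even orders $k_D$ and weights $w_D\in(0,1]$ such that $\sum_Dw_D\le C$ and
$$D^{-1/p}\le w_D^2\,\varepsilon\,\alpha^{1/k_D}, \tag{14}$$
$$k_D\,\alpha^{-2/k_D}D^{1-1/k_D}\le Cw_D^5\,\varepsilon^2\Lambda. \tag{15}$$

*Proof.* Use the notation of Appendix A, write $D=\varepsilon^{-p}e^u$, and set
$$\gamma=\frac1{(3p+5)\,m_0(m_0+4)}.$$
Then $2p\gamma\le1/4$ and $5\gamma\le1/2$. Condition (14) is equivalent to $u\ge\tau/k+2p\log(1/w)$.

**Dense regime.** Let $D_-$ be the smallest level with $u\ge1$. Then (13) holds. Set
$$w_D=\exp\{-\gamma\operatorname{dist}(u,\{0,\tau/m,U\})\}.$$
The values of $u$ are spaced $d\log2$ apart, so these weights have bounded sum.

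Put $H=\log(\varepsilon^{2+p}\Lambda)$. By (2) and (3),
$$H\ge F_m(U),\qquad H\ge F_{m+2}(\tau/m),\qquad H\ge\log\log(1/\alpha). \tag{16}$$
Condition (15) is equivalent to $F_k(u)+\log k+5\log(1/w)\le H+C$.

*Levels with $u\ge\tau/m$.* Take $k=m$. Since $\log(1/w)\le\gamma(u-\tau/m)$, condition (14) holds. The function $F_m$ has slope at least $1/2$, and $\log(1/w)\le\gamma(U-u)$. The first bound in (16) therefore gives (15).

*Levels with $u<\tau/m$.* Take the smallest even $k\ge m+2$ with $(1-2p\gamma)u\ge\tau/k$. Since $\log(1/w)\le\gamma u$, condition (14) holds. If $k=m+2$, then (15) follows as before, using $\log(1/w)\le\gamma(\tau/m-u)$ and the second bound in (16).

Suppose instead that $k\ge m+4$. Minimality gives $\tau>(1-2p\gamma)(k-2)u$. The second bound in (16) gives $G\le(m+2)H-(1+1/m)\tau$. Hence
$$F_k(u)\le\frac{m+2}kH-u\Big[\frac{k-2-m}{km}-3p\gamma\Big]\le\frac{m+2}kH-5\gamma u,$$
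where the last step uses $(k-2-m)/k\ge2/(m+4)$.

Since $u\ge1$, minimality also gives $k\le2+2\tau\le C\log(1/\alpha)$. The third bound in (16) then gives $H\ge\log k-C$. Because $(\log k)/k$ is bounded,
$$\log k\le\Big(1-\frac{m+2}k\Big)H+C.$$
Adding the last two displays proves (15).

**Sparse regime.** If $\alpha\le\varepsilon^{p_0}$, take $D_-=D_+$. Then (13) holds and there are no levels to test.

Otherwise define $U$ and $\tau$ by the same formulas, and put $H_0=1+\log(\varepsilon^{p_0}/\alpha^2)$. Then $\varepsilon^2\Lambda=\varepsilon^{-p_0}H_0$ and $\tau/U\le C$. Let $D_-$ be the smallest level with $u\ge U/2$. It satisfies (13), since $\varepsilon^{-(p+p_0)/2}\log(1/\varepsilon)\lesssim\varepsilon^{-p_0}$.

Set $w_D=e^{-\gamma(U-u)}$. At every level, use the smallest even $k\ge H_0+4\tau/U$. Then $\tau/k+2p\log(1/w)\le U/2\le u$, which is (14). Finally,
$$k\alpha^{-2/k}D^{1-1/k}w_D^{-5}\le k\,\varepsilon^{-p_0}(\varepsilon^{p_0}/\alpha^2)^{1/k}\le CH_0\,\varepsilon^{-p_0},$$
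which is (15). ∎

Set $b_D=C_1w_D^2\,\varepsilon\alpha^{1/k_D}$. By (10) and (14), we can choose $C_1$ so that $\|\Delta_D\|_\infty\le\kappa b_D/8$ for all $r\in\mathcal H$. For small $\varepsilon$ we have $b_D\log D\le1$. By (15), the quantity $y$ in Lemma C.1 satisfies $y_D\le Cw_D/C_*$.

### Step 4: Coverage and safety

Let $S\ge1$ be a constant with $\sum_Dw_D\le S$. Let $C_2$ be such that $\|r-\Pi_{D_+}r\|_\infty\le C_2\varepsilon$ on $\mathcal H_0$, as provided by (10). Put
$$h=(1+2C_1S^2+C_2)\,\varepsilon .$$
Define a band by $\hat h=h$ if all levels pass, and $\hat h=\infty$ otherwise. Fix $r\in\mathcal H_0$.

If some level has $\|\Delta_D\|_{k_D}\ge b_D$, fix one such level. By Lemma C.1 it passes with probability at most $\eta$, for large $C_*$ and small $\varepsilon$. The band is then infinite with probability at least $1-\eta$.

Otherwise, Markov's inequality gives at every level
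$$\big|\{|\Delta_D|>2C_1Sw_D\varepsilon\}\big|\le\alpha\Big(\frac{w_D}{2S}\Big)^{k_D}\le\frac{\alpha w_D}{2S}.$$
Summing over levels shows that $|r-\Pi_{D_-}r|\le(2C_1S^2+C_2)\varepsilon$ outside a set of measure at most $\alpha/2$.

Let $N$ count the cubes of level $D_-$ on which $\sup|\hat g-\Pi_{D_-}r|>\varepsilon$. By (11) and (13), for large $C_*$,
$$\mathbb EN\le\tfrac\eta2\max\{\alpha D_-,1\}.$$
Since $N$ is an integer, $\mathbb P(N>\alpha D_-/2)\le\eta$. With probability at least $1-\eta$, therefore, $|\hat g-r|\le h$ outside a set of measure at most $\alpha$.

In both cases the band is $\alpha$-honest. By (1), the estimator is $\alpha$-safe.

### Step 5: Width and accuracy

Let $r\in\mathcal H$. By Lemma C.1, the probability that some level fails is at most
$$C\sum_{D_-<D\le D_+}(y_D+1/D)\le C(S/C_*+\varepsilon^p)\le\eta/2 .$$
So the band has width $h=O(\varepsilon)$.

Step 1 and (13) give $\mathbb E\|\hat g-r\|_2^2\le C(D_-/n+D_-^{-2/p})\le C\varepsilon^2$. When every level passes, $\|\hat r-r\|_2\le2h+\|\hat g-r\|_2$. By Markov's inequality, $\|\hat r-r\|_2\le C\varepsilon$ with probability at least $1-\eta$. This proves Theorem 5.4 and the upper bound in Theorem 5.5. ∎

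## Appendix D: Proofs of the Corollaries

**Corollary 5.6.** The formula for $e$ follows by substituting $\alpha=\varepsilon^a$ into $\Lambda$.

*Part 1.* Each $e_k$ is the minimum of at most two increasing linear functions. Solving $e_k(a)\le p$ for $a>0$ gives the maximum displayed in the definition of $a_c$.

*Part 2.* For $k=2$, that maximum is $\max\{p-p_0/2,0\}$. It is positive exactly when $\beta<2\beta_0$. For $k\ge4$, its second entry is positive and increases strictly to $p/(2+p)=d/(2\beta+d)$.

Its first entry is negative for large $k$. The minimum is therefore attained, and $a_c<p/(2+p)$. For each fixed $k$, the first entry tends to $p/2>p/(2+p)$ as $p_0\downarrow p$. This gives the limit.

*Part 3.* Let $a=(k-2)(p_0-p)/p$ lie in $(a_c,p_0/2)$, with $k\ge4$ even. These are the stated multiples, and $e_k$ has its kink at $a$.

For $j\le k$, the value $e_j(a)=p_0-(p_0-2a)/j$ increases strictly in $j$. For $j\ge k$, the quantity
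$$j\{e_j(a)-p\}=2a-p+pa\,\frac{j-1}{j-2}$$
decreases strictly in $j$. Since $e(a)>p$, it follows that $e_k(a)>p$ and that $e_k(a)$ exceeds all the other terms by a positive margin. The $e_j$ are uniformly Lipschitz, so $e=e_k$ near $a$. ∎

**Corollary 5.7.** Since $a_c<d/(2\beta+d)$, there is a fixed $a>a_c$ such that $n^{-\beta d/(2\beta+d)^2}\le\varepsilon_n^a$ for large $n$. Safety or honesty at this level would require $n\ge\varepsilon_n^{-2-e(a)+o(1)}$ with $e(a)>p$. This contradicts $n=\varepsilon_n^{-2-p+o(1)}$. The claim about $n^{-1/8}$ follows from $(2\beta+d)^2\ge8\beta d$.

If $\beta>2\beta_0$, then $p_0/2>p$, and so $\Lambda(\varepsilon_n,1/2)\ge\varepsilon_n^{-2-p_0/2}\gg n$. Theorem 5.3 gives part 2. ∎
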